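# Robustness replaces regularity: the sample and memory complexity of approximate nonlinear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**—Approximate model predictive control (MPC) builds a controller from offline solutions of a robust MPC problem and gives up a fraction $\epsilon$ of its robustness. For nonlinear systems with $n$ states, existing deterministic guarantees need on the order of $\epsilon^{-n}$ samples, and most rely on an unverifiable bound on the regularity of the MPC law. We show that robustness alone suffices and yields a smaller exponent. Our algorithm turns a robust MPC with an arbitrary, possibly discontinuous law into a controller with deterministic guarantees on constraints and convergence. For ellipsoidal disturbances, it needs $\mathcal O(\epsilon^{-(n-1)/2}\log(1/\epsilon))$ samples in expectation, which is essentially the cost of approximating a single convex body. For every symmetric convex disturbance set, we determine two quantities up to logarithmic factors: the sample complexity at a fixed convergence time, and the memory needed uniformly over all horizons. They are governed by the smallest section and the smallest cap of the design disturbance set that reach the actual disturbances. For ellipsoidal disturbances, smooth models, and piecewise Lipschitz laws, $\mathcal O(\epsilon^{-n/2})$ samples and memory give polylogarithmic evaluation time.

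## I. Introduction

Nonlinear model predictive control (MPC) is often too slow to run online, so one solves it offline at many states and builds a cheaper controller from these samples. Tokmak et al. [1] made this process automatic. They start from a robust MPC, approximate its law uniformly by kernel interpolation, and let the robustness absorb the approximation error.

Two problems remain. First, the guarantee requires the law to lie in a reproducing kernel Hilbert space (RKHS) and its norm to be estimated correctly. Nonlinear MPC laws can be discontinuous, and finitely many samples cannot bound the norm [1, Remark 1]. Second, the approximation competes with the physical disturbances for the same robustness. If only a fraction $\epsilon$ of it can be spared, the sample bound grows like $\epsilon^{-n}$ [1, Corollary 1].

We ask how many samples and how much memory the closed-loop guarantee itself requires. The answer comes from using robustness a second time. A robust MPC solution at one state certifies that a whole translate of the disturbance set consists of good states. Unions of such translates are simple to describe, however irregular the law is.

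*Related work:* The combination of a robust design with a bounded approximation error also underlies [2], where the error is validated statistically. Deterministic error bounds use Lipschitz constants [3]–[5] or RKHS norms [1], [6]. The data-driven schemes in [7], [8] need no regularity of the law. They use Lipschitz bounds on the dynamics and the value function to certify a small ball around each sample. Symbolic control needs no regularity either and works on a grid as fine as the available margin [9], [10]. Certifying one such ball or grid cell at a time leads to the exponent $n$. Storing sets offline and solving a one-step problem online, as we do, goes back to [11]; see also [12].

Exponents near $n/2$ are known under convexity. Approximating a convex body takes $\mathcal O(\epsilon^{-(n-1)/2})$ facets [13], and polytopic approximation has been applied to convex MPC [14]. A related rate holds for semiconvex value functions [15]. Here, neither the constraints nor the value function have any such structure.

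Our geometric tools come from the theory of caps, Macbeath regions, and floating bodies [16], [17]. A gap between round ranges and ranges with corners is known in approximate range searching [18]. We also use the data structure of [19], the random insertion order of [20], and the idea of keeping only samples that earlier samples do not explain [21].

*Contribution:* Let the MPC be designed for disturbances in $\mathcal W$ and reach a terminal set within $T$ steps. Let the actual disturbances lie in $\mathcal D\subseteq(1-\epsilon)\mathcal W$. We associate two volumes $\sigma$ and $v$ with the pair $(\mathcal W,\mathcal D)$ and obtain the following properties:

- **(P1)** Deterministic closed-loop guarantees without any regularity of the law, the value function, or the constraint set (Theorem 1).
- **(P2)** An expected number of samples of order $T/\sigma$, up to a logarithm (Theorem 1).
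- **(P3)** A representation by $\mathcal O(1/v)$ points, independent of $T$ and of the horizon (Theorem 2).
- **(P4)** Polylogarithmic evaluation time for ellipsoidal disturbances, smooth models, and piecewise Lipschitz laws (Theorem 3).
- **(P5)** Matching lower bounds of order $1/\sigma$ and $1/v$ for every shape of $\mathcal W$ and $\mathcal D$ (Theorem 4).

Table I lists the resulting rates.

**Table I.** Rates for a disturbance set of radius $r$, without logarithms and the factor $T$.

| $\mathcal W$ | $\mathcal D$ | Approximating the law [1] | Samples, $1/\sigma$ | Horizon-free memory, $1/v$ |
|---|---|---|---|---|
| ball | $(1-\epsilon)\mathcal W$ | $r^{-n}\epsilon^{-n}$ | $r^{-n}\epsilon^{-(n-1)/2}$ | $r^{-n}\epsilon^{-(n+1)/2}$ |
| cube | $(1-\epsilon)\mathcal W$ | $r^{-n}\epsilon^{-n}$ | $r^{-n}\epsilon^{-(n-1)}$ | $r^{-n}\epsilon^{-n}$ |
| cube | a suitable subset omitting a fraction $\beta$ of the volume | $r^{-n}\beta^{-n}$ | at most $r^{-n}\beta^{-1}$ | at most $r^{-n}\beta^{-1}$ |
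| either | $\{0\}$ | $r^{-n}$ | $r^{-n}$ | $r^{-n}$ |

The gain in the exponent concerns plants that are actually disturbed. For an undisturbed plant, we remove the regularity assumption and show that $r^{-n}$ is optimal. Our controller evaluates the one-step model online, which Theorem 4 shows to be necessary for the gain. The offline phase still tests the model on a fine grid, so the savings are in MPC solves and memory. The results are theoretical, and we report no experiments.

*Outline:* Section II states the problem and the geometric lemmas. Section III presents and analyzes the algorithm. Section IV treats memory and online evaluation, Section V proves the lower bounds, and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\oplus$ for the Minkowski sum. A *body* is a compact convex set with nonempty interior. A set $\mathcal V$ is *symmetric* if $\mathcal V=-\mathcal V$, and a symmetric body is the unit ball of a norm $\|\cdot\|_{\mathcal V}$. Volume in dimensions $n$ and $n-1$ is denoted by $\operatorname{vol}$ and $\operatorname{area}$. For a hyperplane $H$, $\operatorname{width}_H(\mathcal V)$ is the width of $\mathcal V$ in the direction normal to $H$. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants that depend only on $n$.

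## II. Problem Setting and Preliminaries

Section II-A formulates the problem. Section II-B defines $\sigma$ and $v$, and Section II-C explains what they measure.

### A. Problem setting

Consider the system
$$x_{t+1}=g(x_t,u_t)+w_t \tag{1}$$
with $n\ge2$ states and constraints $x_t\in\mathcal X\subseteq[0,1]^n$ and $u_t\in\mathcal U\subseteq[-1,1]^m$. The set $\mathcal X$ is arbitrary and $\mathcal U$ is compact.

**Assumption 1.**

1. For a known $L\ge1$, we have $|g(x,u)-g(x',u')|\le L(|x-x'|+|u-u'|)$ on $[0,1]^n\times\mathcal U$.
2. The design disturbance set $\mathcal W$ is a symmetric body with $r\mathbb B\subseteq\mathcal W\subseteq[-\frac12,\frac12]^n$ for some $r>0$.
3. The actual disturbance set $\mathcal D$ is nonempty, compact, convex, and symmetric, and $\mathcal D\subseteq(1-\epsilon)\mathcal W$ for some $\epsilon\in(0,1]$.

*Robust MPC:* We are given initial states $\mathcal X_0$ and a terminal set $\mathcal X_{\rm f}\subseteq\mathcal X$. A known local controller $\kappa:\mathcal X_{\rm f}\to\mathcal U$ keeps $\mathcal X_{\rm f}$ invariant under disturbances in $\mathcal D$. The MPC law $f$ takes values in $\mathcal U$, and its reachable sets are
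$$\mathcal R_0=\mathcal X_0,\qquad \mathcal R_{k+1}=\{g(x,f(x)):x\in\mathcal R_k\setminus\mathcal X_{\rm f}\}\oplus\mathcal W .$$

**Assumption 2.** For all $k$, we have $\mathcal R_k\subseteq\mathcal X$ and $f$ is defined on $\mathcal R_k\setminus\mathcal X_{\rm f}$. Moreover, $\mathcal R_T\subseteq\mathcal X_{\rm f}$ for some $T\in\mathbb N$.

This is the closed-loop guarantee of the MPC and nothing more. It holds for minimum-time min–max MPC. It also holds for robust schemes such as [22], used in [1], if the neighborhood that they stabilize lies in the interior of $\mathcal X_{\rm f}$. The law $f$ need not even be measurable.

*Approximate MPC:* We seek a static feedback $h$ such that, for all $x_0\in\mathcal X_0$ and $w_t\in\mathcal D$, system (1) with $u_t=h(x_t)$ satisfies
$$x_t\in\mathcal X,\ \ u_t\in\mathcal U\ \ \forall t\ge0,\qquad x_t\in\mathcal X_{\rm f}\ \ \forall t\ge T. \tag{2}$$
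The algorithm knows $g,\mathcal U,\mathcal W,\mathcal D,\mathcal X_0,\mathcal X_{\rm f}$, and $\kappa$, but neither $\mathcal X$ nor $T$. As in [1], the MPC is a black box, and a *sample* is one evaluation of $f$.

### B. Sections and caps of the disturbance set

A hyperplane that meets $\mathcal D$ divides $\mathcal W$ into two closed *caps*. Taking infima over all such hyperplanes $H$ and their caps $C$, we define
$$\sigma=\inf_H\ \operatorname{area}(\mathcal W\cap H)\operatorname{width}_H(\mathcal W),\qquad v=\inf_C\ \operatorname{vol}(C). \tag{3}$$
By Brunn's theorem, parallel sections of a symmetric body do not grow as they move away from the origin [23]. Hence $\sigma\ge v$.

We divide the gap between $\mathcal D$ and $\mathcal W$ into eight steps,
$$\mathcal W_j=(1-\tfrac j8)\mathcal D\oplus\tfrac j8\mathcal W,\qquad j=0,\dots,8 .$$
Let $j\le7$ and $w=(1-\frac j8)d+\frac j8w'\in\mathcal W_j$ with $d\in\mathcal D$ and $w'\in\mathcal W$. Convexity gives
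$$w+\tfrac18(\mathcal W-d)\subseteq\mathcal W_{j+1}. \tag{4}$$
Since $\mathcal W-d\supseteq\epsilon r\mathbb B$, it follows that
$$\mathcal W_j\oplus\eta\mathbb B\subseteq\mathcal W_{j+1},\qquad \eta:=\epsilon r/8 . \tag{5}$$
Let $[z]$ be a point of the lattice $(\eta/\sqrt n)\mathbb Z^n$ nearest to $z$. Then $|[z]-z|\le\eta$, and every lattice point stored below takes $\mathcal O(n\log(n/\eta))$ bits.

### C. Volume gained by a new point

For a symmetric body $\mathcal V$ and an interior point $w$, define
$$E(w)=\{y:\|y\|_{\mathcal V}+\|w-y\|_{\mathcal V}\le1\},\qquad M(w)=\mathcal V\cap(2w-\mathcal V).$$
If $\mathcal V$ is a ball, then $E(w)$ is an ellipsoid with foci $0$ and $w$. The set $M(w)$ is the Macbeath region of $w$.

**Lemma 1.** There is a hyperplane $H$ through $w$, bounding a cap $C$ of $\mathcal V$, such that
$$\operatorname{vol}E(w)\ge(4n)^{-n}\operatorname{area}(\mathcal V\cap H)\operatorname{width}_H(\mathcal V),\qquad \operatorname{vol}M(w)\ge(2n)^{-n}\operatorname{vol}(C).$$

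Appendix A contains the proof. The second inequality is classical up to its constant [16]. The next lemma is the source of our bounds on samples and stored points.

**Lemma 2.** Let Assumption 1 hold, let $j\le7$, and put $\mathcal V=\mathcal W_{j+1}$. Suppose that a point $z$ and a finite set $Z$ satisfy $z+\mathcal W_j\not\subseteq Z\oplus\mathcal V$. Then:

1. The points $y\in z+\mathcal V$ with $\|y-z\|_{\mathcal V}<\|y-z'\|_{\mathcal V}$ for all $z'\in Z$ form a set of volume at least $(32n)^{-n}\sigma$.
2. The set $(z+\frac12\mathcal V)\setminus(Z\oplus\frac12\mathcal V)$ has volume at least $(32n)^{-n}v$.

Appendix B contains the proof. The lemma applies even when the uncovered part of $z+\mathcal W_j$ is an arbitrarily small hole.

## III. Randomized Covering Algorithm

Section III-A gives the idea, Section III-B the algorithm, and Section III-C its guarantees.

### A. Main idea

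We learn where the MPC steers the system. A sample at $x\in\mathcal R_k\setminus\mathcal X_{\rm f}$ reveals the set $g(x,f(x))+\mathcal W\subseteq\mathcal R_{k+1}$. Another state needs no sample if some input places all of its actual successors in the *union* of the sets revealed so far. This input may be far from the one that the MPC would choose.

Every state that does need a sample contributes a center with a large Voronoi cell, by Lemma 2. If states are visited in random order, the center nearest to a given point changes only logarithmically often. Comparing these two facts bounds the number of samples.

### B. Proposed algorithm

Partition $[0,1]^n$ into $N=\lceil\sqrt nL/\eta\rceil^n$ equal *fine cubes*, each of diameter at most $\eta/L$. Let $U\subseteq\mathcal U$ be a finite set that comes within $\eta/L$ of every input. Write $z(x)=[g(x,f(x))]$.

**Algorithm 1** (Offline approximation)

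1. Set $\Omega_0=\mathcal X_0$ and $k=0$.
2. If $\Omega_k\subseteq\mathcal X_{\rm f}$, set $K=k$ and stop.
3. Form $G_k$ by choosing one point of $\Omega_k\setminus\mathcal X_{\rm f}$ in every fine cube that meets this set. Set $\Omega_{k+1}=\emptyset$.
4. Visit the states $x\in G_k$ in uniformly random order. Test whether $g(x,u)+\mathcal W_4\subseteq\Omega_{k+1}$ for some $u\in U$. If not, sample $f(x)$ and add $z(x)+\mathcal W_7$ to $\Omega_{k+1}$.
5. Increase $k$ by one and return to step 2.

Only the centers $z(x)$ of the sampled states are stored, grouped by stage.

**Algorithm 2** (Online evaluation)

1. If $x\in\mathcal X_{\rm f}$, return $\kappa(x)$.
2. Otherwise, return an input $u\in U$ for which $g(x,u)+\mathcal D\subseteq\Omega_l$ holds with the largest possible $l\ge1$.

**Proposition 1.** Let Assumptions 1 and 2 hold. Then Algorithm 1 stops with $K\le T$, and $\Omega_k\subseteq\mathcal R_k$ for all $k\le K$. Moreover:

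1. Immediately before a sample is taken at $x\in G_k$, we have $z(x)+\mathcal W_6\not\subseteq\Omega_{k+1}$.
2. After termination, every $x\in\Omega_k\setminus\mathcal X_{\rm f}$ has an input $u\in U$ with $g(x,u)+\mathcal W_3\subseteq\Omega_{k+1}$.

*Proof.* By (5), $z(x)+\mathcal W_7\subseteq g(x,f(x))+\mathcal W$. Induction gives $\Omega_k\subseteq\mathcal R_k$. Hence $f$ is defined on $G_k$, and $K\le T$.

For $x\in G_k$, choose $u\in U$ within $\eta/L$ of $f(x)$. Then $|g(x,u)-z(x)|\le2\eta$, so
$$g(x,u)+\mathcal W_4\subseteq z(x)+\mathcal W_6 . \tag{6}$$
If $x$ fails the test, (6) gives the first claim. It also shows that $x$ passes the test once its sample has been added. Thus all of $G_k$ passes at the end of the stage. Every state in $\Omega_k\setminus\mathcal X_{\rm f}$ is within $\eta/L$ of a state in $G_k$, so (5) gives the second claim. ∎

### C. Sample complexity and closed-loop guarantees

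**Theorem 1.** Let Assumptions 1 and 2 hold. For every outcome of the random orders, the controller from Algorithms 1 and 2 satisfies (2), and its trajectories obey $x_t\in\bigcup_{k\ge t}\mathcal R_k$ until they enter $\mathcal X_{\rm f}$. The number $Q$ of samples satisfies
$$\mathbb E[Q]\le(32n)^n\,\frac{T\,(1+\ln N)}{\sigma},\qquad\text{and always}\qquad Q\le(32n)^n\,\frac Tv .$$

*Proof.* Part I treats the closed loop. Part II counts changes of the nearest center, and Part III counts samples.

*Part I:* By Proposition 1, Algorithm 2 satisfies
$$g(x,h(x))+\mathcal D\subseteq\Omega_{k+1}\cup\dots\cup\Omega_K\qquad\forall k,\ \forall x\in\Omega_k\setminus\mathcal X_{\rm f}. \tag{7}$$
By induction, $x_t\in\Omega_t\cup\dots\cup\Omega_K$ until the state enters $\mathcal X_{\rm f}$. Since $\Omega_K\subseteq\mathcal X_{\rm f}$, it enters by time $K\le T$, and $\kappa$ keeps it there. The inclusions $\Omega_k\subseteq\mathcal R_k\subseteq\mathcal X$ give the closed-loop claims. This argument applies to any $\mathcal U$-valued feedback that satisfies (7) and equals $\kappa$ on $\mathcal X_{\rm f}$.

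*Part II:* Fix a stage $k$, condition on the earlier stages, and fix $y\in[0,1]^n$. Measure distances in $\|\cdot\|_{\mathcal W_7}$. Call a sample at $x$ a *record* for $y$ if $z(x)$ is strictly closer to $y$ than all earlier centers of this stage.

At any moment, let $A$ be the set of unvisited states that currently fail the test and would be records if sampled now. This set only shrinks, because $\Omega_{k+1}$ grows and the record distance decreases. A record occurs exactly when the next visited state belongs to $A$. Conditional on this event, that state is uniformly distributed in $A$. If its center is the $i$-th closest to $y$ among the states in $A$, with ties ordered arbitrarily, then at most $i-1$ states remain in $A$.

The harmonic numbers $\mathsf H_a=\sum_{i=1}^a1/i$, with $\mathsf H_0=0$, satisfy
$$\frac1a\sum_{i=1}^a(1+\mathsf H_{i-1})=\mathsf H_a .$$
Therefore the number of records so far plus $\mathsf H_{\operatorname{card}(A)}$ is a supermartingale. The expected number of records for $y$ is at most $\mathsf H_N\le1+\ln N$.

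*Part III:* Let $Q_k$ be the number of samples in stage $k$. By Proposition 1, Lemma 2 applies to each of them with $j=6$. Each sample is thus a record for all $y$ in a set of volume at least $(32n)^{-n}\sigma$. This set lies in $z(x)+\mathcal W_7\subseteq[0,1]^n$. Integrating Part II over $y$ gives
$$(32n)^{-n}\sigma\,\mathbb E[Q_k]\le1+\ln N .$$
Each sample also adds a volume of at least $(32n)^{-n}v$ to the union of the sets $z(x)+\frac12\mathcal W_7\subseteq[0,1]^n$. Hence $Q_k\le(32n)^n/v$. Summing over at most $T$ stages proves both bounds. ∎

Randomness affects only the number of samples. The closed-loop guarantee is deterministic.

**Remark 1** (Schemes that do not converge). Suppose that $\mathcal X_{\rm f}=\emptyset$ and the MPC only guarantees recursive feasibility and $\mathcal R_k\subseteq\mathcal X$ for all $k$, as in economic MPC. Use one growing set $\Omega$, and repeat step 4 until a representative in every fine cube meeting $\mathcal X_0\cup\Omega$ passes the test. By the second part of Lemma 2, this takes at most $(32n)^n/v$ samples in total. The proof of Proposition 1 then gives every $x\in\mathcal X_0\cup\Omega$ an input with $g(x,u)+\mathcal D\subseteq\Omega\subseteq\mathcal X$.

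## IV. Memory and Online Evaluation

The stored centers already describe the controller. Section IV-A gives a second description whose size does not depend on $T$. Section IV-B evaluates the bounds for common disturbance sets, and Section IV-C treats the online cost.

### A. Horizon-independent memory

We store an ordered list of states to be avoided, with the least desirable first. Let $\nu(p)$ be the largest $k\ge1$ with $p\in\Omega_k$, and let $\nu(p)=0$ if there is none.

**Algorithm 3** (Compression)

1. Start with an empty list $P$.
2. For $j=0,\dots,K-1$, repeat the following as long as possible. Find $z\in[0,1]^n$ and $d\in\mathcal D$ such that $\nu(z+d)=j$ and $z+\mathcal W_2$ contains no point of $P$. Append $[z+d]$ to $P$.

For $x\notin\mathcal X_{\rm f}$, the *list controller* considers the inputs $u\in U$ with $g(x,u)\in[0,1]^n$. It chooses one for which $g(x,u)+\mathcal W_2$ avoids the longest initial segment of $P$. On $\mathcal X_{\rm f}$, it applies $\kappa$.

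**Theorem 2.** Let Assumptions 1 and 2 hold. Then the list has at most $(96n)^n/v$ points, and the list controller has the closed-loop properties in Theorem 1.

*Proof.* Part I bounds the length of the list, and Part II verifies (7).

*Part I:* When $p=[z+d]$ is appended, (5) and symmetry give $z\in p+\mathcal W_1$ and $z\notin P\oplus\mathcal W_2$. By Lemma 2 with $j=1$, the volume of $P\oplus\frac12\mathcal W_2$ grows by at least $(32n)^{-n}v$. This set lies in $[-1,2]^n$, which proves the bound.

*Part II:* Label each list point with the round $j$ in which it was appended. Let $x\in\Omega_k\setminus\mathcal X_{\rm f}$. Proposition 1 gives an input whose nominal successor $z^\circ$ satisfies $z^\circ+\mathcal W_3\subseteq\Omega_{k+1}$. In particular, $z^\circ\in[0,1]^n$. Every list point in $z^\circ+\mathcal W_2$ was rounded from a point of $z^\circ+\mathcal W_3$, so its label exceeds $k$.

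The points with label at most $k$ form an initial segment of $P$. Therefore $z+\mathcal W_2$ also avoids them, where $z=g(x,h(x))$. If some $d\in\mathcal D$ had $\nu(z+d)=j\le k$, round $j$ would not have ended. This proves (7). ∎

The condition $v\ge t$ says that $\mathcal D$ lies in the *convex floating body* of $\mathcal W$, which remains after all caps of volume less than $t$ are removed [17]. Thus a budget of $M$ stored points preserves the guarantees of any robust MPC on the floating body with $t=(96n)^n/M$. Theorem 4 shows that this is optimal up to the number of bits per point.

### B. Complexity bounds for ellipsoids and boxes

**Corollary 1.** The quantities in (3) have the following orders.

1. If $\mathcal W$ is an ellipsoid and $\mathcal D=(1-\epsilon)\mathcal W$, then $\sigma\asymp\epsilon^{(n-1)/2}\operatorname{vol}\mathcal W$ and $v\asymp\epsilon^{(n+1)/2}\operatorname{vol}\mathcal W$.
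2. If $\mathcal W$ is a box and $\mathcal D=(1-\epsilon)\mathcal W$, then $\sigma\asymp\epsilon^{n-1}\operatorname{vol}\mathcal W$ and $v\asymp\epsilon^{n}\operatorname{vol}\mathcal W$.
3. If $\mathcal W=[-r,r]^n$ and $\mathcal D=\{w\in\mathcal W:\prod_i(1-|w_i|/r)\ge\epsilon\}$, then $\sigma\ge v\ge\frac\epsilon2\operatorname{vol}\mathcal W$. This set $\mathcal D$ omits the fraction $\beta=\epsilon\sum_{i=0}^{n-1}\ln^i(1/\epsilon)/i!$ of the volume of $\mathcal W$.

*Proof.* The ratios $\sigma/\operatorname{vol}\mathcal W$ and $v/\operatorname{vol}\mathcal W$ are invariant under invertible linear maps. For the unit ball, the smallest section has radius $\sqrt{2\epsilon-\epsilon^2}$ and cuts off a cap of height $\epsilon$. This gives the first claim.

For the cube $[-1,1]^n$, every point of $\mathcal D$ is the center of a ball of radius $\epsilon$ in $\mathcal W$, which gives the lower bounds. The hyperplane $\sum_iw_i=n(1-\epsilon)$ gives the upper bounds.

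In the third case, $\mathcal D$ is convex because the product is log-concave. Every cap through $d\in\mathcal D$ contains half of the box $\mathcal W\cap(2d-\mathcal W)$, whose volume is at least $\epsilon\operatorname{vol}\mathcal W$. The expression for $\beta$ is the distribution function of a product of $n$ independent uniform variables. ∎

The corners of a box are therefore what makes it expensive. Once they are trimmed, the exponent of $1/\beta$ no longer depends on $n$.

### C. Fast online evaluation

A direct implementation of Algorithm 2 tries $\mathcal O(\epsilon^{-m})$ inputs. For round disturbance sets, the search is convex to second order, which makes it much shorter. We state the result for balls, since ellipsoids reduce to balls by a change of coordinates. Two tools are needed.

The first is the main theorem of [19]. For a convex polytope $\mathcal K\subset\mathbb R^d$ with $d$ fixed, there is a data structure of size $\mathcal O(\zeta^{-(d-1)/2})$ with query time $\mathcal O(\log(1/\zeta))$. It accepts all points of $\mathcal K$ and rejects all points at distance more than $\zeta\operatorname{diam}\mathcal K$ from $\mathcal K$. Neither bound depends on the number of facets.

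The second is a standard line search with inexact values, as in [24]. Appendix C contains a proof.

**Lemma 3.** Let $F$ be convex and Lipschitz on a cube in $[-1,1]^m$, and let its values be available with error at most $\zeta\le\frac12$. Then $\mathcal O(\log^m(1/\zeta))$ evaluations give a point that minimizes $F$ up to $\mathcal O(\zeta)$. The constants depend only on $m$ and the Lipschitz constant.

We call $f$ *piecewise Lipschitz* if its domain is a finite union of arbitrary sets on each of which it is Lipschitz. Jumps are allowed, and nothing is assumed about the switching surfaces.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\mathcal W=r\mathbb B$, $\mathcal D=(1-\epsilon)\mathcal W$, and $\mathcal U=[-1,1]^m$. Suppose that $\partial g/\partial u$ is Lipschitz in $u$ with a known constant. Then, for a fixed MPC and $\epsilon\to0$, there are controllers with the closed-loop properties in Theorem 1 and the following costs.

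1. For every $f$, the samples of Theorem 1 give memory $\mathcal O(\epsilon^{-n/2})$ and evaluation time $\mathcal O(\epsilon^{-m/2}\log^{m+2}(1/\epsilon))$.
2. If $f$ is piecewise Lipschitz, then $\mathcal O(\epsilon^{-n/2})$ samples in expectation give memory $\mathcal O(\epsilon^{-n/2})$ and evaluation time $\mathcal O(\log^{m+2}(1/\epsilon))$.

Memory counts real numbers, and time counts arithmetic operations and evaluations of $g$. The second controller uses no information about the pieces or their constants, and its closed-loop guarantee holds for every $f$.

*Proof.* Part I builds the data structure. Part II proves the first claim, and Part III the second.

*Part I:* Let $\delta_l(z)$ be the distance from $z$ to the complement of $\Omega_l$. The function
$$|z|^2-\delta_l(z)^2=\sup_{p\notin\Omega_l}\,(2p^\top z-|p|^2) \tag{8}$$
is convex. On a fixed box containing the range of $g$, its values and Lipschitz constant are bounded independently of $\epsilon$. Apply [19] with $d=n+1$ to a polytope within distance $\zeta$ of its truncated epigraph. Bisection in the last coordinate then evaluates $\delta_l^2$ with error $\mathcal O(\zeta)$ in time $\mathcal O(\log^2(1/\zeta))$. The memory is $\mathcal O(\zeta^{-n/2})$ for each $l$.

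*Part II:* Divide $\mathcal U$ into *input cubes* of edge length $\Delta$. Fix $x$ and an input cube with center $u_0$, and let $\bar g$ be the linearization of $g(x,\cdot)$ at $u_0$. On this cube,
$$-\delta_l(g(x,u))^2=\Big(|\bar g(u)-\bar g(u_0)|^2-\delta_l(\bar g(u))^2\Big)+\mathcal O(\Delta^2).$$
The term in parentheses is convex in $u$ by (8).

Let $r_j$ be the radius of $\mathcal W_j$, and put $\gamma=r_3^2-r_0^2\ge9\epsilon r^2/64$. Take $\zeta$ and $\Delta^2$ to be sufficiently small multiples of $\epsilon$, with factors that depend only on $r$ and the model. By Lemma 3, time $\mathcal O(\log^{m+2}(1/\epsilon))$ suffices to find an input $u$ in the cube and a number $e$ with
$$|e-\delta_l(g(x,u))^2|\le\gamma/3,\qquad e\ge\max_{u'}\delta_l(g(x,u'))^2-\gamma/3,$$
where the maximum is over the cube. Accept $(u,l)$ if $e\ge r_3^2-\gamma/3$.

An accepted pair has $\delta_l(g(x,u))>r_0$, so $g(x,u)+\mathcal D\subseteq\Omega_l$. If $x\in\Omega_k\setminus\mathcal X_{\rm f}$, the cube containing the input from Proposition 1 yields an accepted pair with $l=k+1$. Searching all $\mathcal O(\epsilon^{-m/2})$ cubes and all $l\le K$, and returning an accepted input with the largest $l$, therefore ensures (7).

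*Part III:* Also partition $[0,1]^n$ into *state cubes* with edge length of order $\Delta$. Let the fine cubes refine this partition, and let $U$ contain an $\eta/L$-net of every input cube. Give each state cube an initially empty list of input cubes.

In step 4 of Algorithm 1, test only inputs from the list of the state cube containing $x$. After a sample, add the input c ube containing $f(x)$ to that list. By (6), $x$ then passes the test. The second claim of Proposition 1 thus holds with a listed input, so the online search needs only the listed cubes. This is true for every $f$.

If $f$ is piecewise Lipschitz, every list has $\mathcal O(1)$ entries. This gives the evaluation time, and it shows that only $\mathcal O(\Delta^{-n})=\mathcal O(\epsilon^{-n/2})$ samples extend a list. For every other sample, an input satisfying (6) was tested, so Lemma 2 applies. The record argument is unchanged because the lists only grow. By Corollary 1, the expected number of these other samples is $\mathcal O(\epsilon^{-(n-1)/2}\log(1/\epsilon))$. ∎

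Functions in the RKHS of the squared-exponential or the Matérn-$3/2$ kernel are Lipschitz. Theorem 3 therefore covers the laws admitted by these kernels in [1], with half the exponent and without an estimate of the norm.

## V. Lower Bounds

To measure memory, we fix a decoder that computes $h(x)$ from a stored bit string, the state $x$, and the function $g(x,\cdot)$. The decoder may depend on $\mathcal W,\mathcal D,\mathcal U,L,\mathcal X_0,\mathcal X_{\rm f}$, and $\kappa$. The string may be computed from the entire control problem, including $\mathcal X$, with unlimited effort. The memory bounds therefore also cover designs that never sample the MPC, such as dynamic programming. Algorithm 2 and the list controller are decoders of this type.

**Theorem 4.** Let $\mathcal W\subseteq\frac1{100}\mathbb B$ and $\mathcal D$ be as in Assumption 1. There are a constant $c_n>0$, depending only on $n$, and families of problems satisfying Assumptions 1 and 2 with the following properties.

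1. In the first family, $T=2$ and $L$ is an absolute constant. Every algorithm that always ensures (2), randomized or not, needs at least $c_n/\sigma$ samples. Every decoder needs at least $c_n/\sigma$ bits for some member.
2. In the second family, $\mathcal X=[0,1]^n$, while $T$ and $L$ are finite but unrestricted. Every decoder needs at least $c_n/v$ bits for some member.
3. If $\mathcal W=r\mathbb B$ and $\mathcal D=(1-\epsilon)\mathcal W$, there is a third family with $T=L=1$ and $1$-Lipschitz laws. Every decoder without access to $g$ needs at least $c_n(\epsilon r)^{-n}$ bits for some member.

*Proof.* Each part constructs one family. Let $c$ be the center of $[0,1]^n$, and let $a,b$ be orthonormal vectors. Put
$$\theta=c-a/4,\qquad \mathcal X_{\rm f}=\theta+\mathcal W .$$
Parts I and II use a finite set $P\subseteq\frac1{20}\mathbb B$, with $\mathcal X_0=c+P$ and $\mathcal U=\{-1,1\}$. Their members are indexed by signs $s\in\{-1,1\}^P$.

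*Part I:* Choose a hyperplane $H$ through a point $d\in\mathcal D$ that attains $\sigma$ within a factor of two. Let $a$ be its normal, $S=\mathcal W\cap H$, and $2\omega=\operatorname{width}_H(\mathcal W)$.

Consider the layers $a^\top p\in3\omega\mathbb Z\cap[-\frac1{40},\frac1{40}]$, of which there are at least $1/(120\omega)$. In each layer, take the $(n-1)$-dimensional disc of radius $\frac1{40}$ centered on the axis $\mathbb Ra$. Choose a maximal subset of this disc whose nonzero differences avoid $S-d$ and $d-S$. By maximality, the translates of these two sets by the chosen points cover the disc.

The union $P$ of the chosen subsets therefore has at least $c_n/\sigma$ points. Points in different layers satisfy $|a^\top(p'-p+d)|\ge2\omega$. Together with the choice within each layer, this gives
$$p'-p+d\notin\mathcal W\qquad\text{for distinct }p,p'\in P. \tag{9}$$

Let $\chi$ be a Lipschitz cutoff that equals $1$ on $c+\frac1{20}\mathbb B$ and $0$ outside $c+\frac1{10}\mathbb B$. Define
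$$g(x,u)=\theta+\chi(x)\big(x+\tfrac u5b-d-\theta\big),\qquad \mathcal X=[0,1]^n\setminus\{c+p+\tfrac{s_p}5b:p\in P\}.$$
Set $f(c+p)=-s_p$, and $f=1$ elsewhere. By (9), the successors of $c+p$ under $f$ avoid all removed points. They lie where $\chi=0$, so the next state is in $\mathcal X_{\rm f}$, which is invariant. Hence Assumption 2 holds with $T=2$.

The other input, followed by the disturbance $d$, leads to a removed point. Thus (2) forces $h(c+p)=-s_p$ for every $p\in P$. The model does not depend on $s$, so different sign vectors require different strings. Some string therefore has at least $\operatorname{card}(P)$ bits. A sample reveals at most one sign, so $\operatorname{card}(P)$ samples are necessary.

*Part II:* Choose $a$ and $d\in\mathcal D$ such that the cap $C=\{w\in\mathcal W:a^\top w\ge a^\top d\}$ has volume at most $2v$. Let $w^\star$ maximize $a^\top w$ over $\mathcal W$. Let $P\subseteq\frac1{20}\mathbb B$ be maximal such that its nonzero differences avoid $C-C=\{w-w':w,w'\in C\}$. The Rogers–Shephard inequality $\operatorname{vol}(C-C)\le\binom{2n}n\operatorname{vol}C$ [23] gives $\operatorname{card}(P)\ge c_n/v$.

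Call $a^\top x$ the *height* of $x$. For each $p\in P$, *mark* the two points $c+p$ and $c+p+\frac{s_p}5b$. For a marked point $q$ and an input $u$, define a target of the same height by
$$q^+=\begin{cases}c+p+\frac u5b,&q=c+p,\\ c+p,&q=c+p+\frac{s_p}5b.\end{cases}$$
Let $\Gamma$ be the polygonal path from $q^+-d$ through $q^+-w^\star$ to $\theta$.

We claim that $\Gamma\oplus\mathcal W$ contains no marked point of height at least $a^\top q$, except possibly $q^+$. A point of $\Gamma\oplus\mathcal W$ of this height must come from the first segment. It has the form $q^+-y+w$ with $y\in[d,w^\star]\subseteq C$ and $a^\top w\ge a^\top y$. Hence $w\in C$, and the point lies in $q^++(C-C)$. The choice of $P$ excludes the other marked points in the same copy of $P$. The other copies are too far away. This proves the claim.

By compactness, we can surround the marked points by small disjoint closed balls for which the claim still holds. Set $g=\theta$ outside these balls. Within the ball around $q$, let $g(x,u)$ traverse $\Gamma$ at constant speed as $|x-q|$ grows from zero to the radius. Then $g$ is Lipschitz, and all successors lie in $[0,1]^n$.

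Let $f=-s_p$ on the ball around $c+p$, and $f=1$ elsewhere. From this ball, the target is unmarked. The state therefore moves to a ball with a strictly lower center or leaves all balls. From the ball around $c+p+\frac{s_p}5b$, the only further possibility is the ball around $c+p$. From outside the balls, the state moves to $\mathcal X_{\rm f}$. Thus Assumption 2 holds with $T=2\operatorname{card}(P)+2$.

If instead $h(c+p)=s_p$, the constant disturbance $d$ produces a cycle of length two outside $\mathcal X_{\rm f}$. Hence (2) again forces $h(c+p)=-s_p$. Since $g(c+p,\cdot)$ does not depend on $s$, at least $\operatorname{card}(P)$ bits are necessary.

*Part III:* Let $\mathcal X_0=c+\frac1{20}\mathbb B$, $\mathcal X=\mathcal X_0\cup\mathcal X_{\rm f}$, and $\mathcal U=[-1,1]$. Choose at least $c_n(\epsilon r)^{-n}$ points in $\mathcal X_0$ at mutual distances of at least $6\epsilon r$. For any subset of them, let $f$ be the sum of the functions $\max\{0,3\epsilon r-|x-p|\}$ over its points $p$. Define
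$$g(x,u)=\theta+(u-f(x))\,b,\qquad \kappa=0 .$$
Assumptions 1 and 2 hold with $T=L=1$. All successors are lower than $\mathcal X_0$, so they satisfy the state constraint only if they lie in $\mathcal X_{\rm f}$. This forces $|h-f|\le\epsilon r$ on $\mathcal X_0$. Different subsets therefore require different controllers, and hence different strings. ∎

## VI. Conclusion

A robust MPC can be replaced by a finite controller with deterministic guarantees without any regularity of its law. The cost is determined by the geometry of the disturbances. At a fixed convergence time, the smallest section of the design set that meets the actual disturbances gives the number of samples. Uniformly over all horizons, the smallest cap gives the memory. Both statements are sharp up to logarithms and constants that depend on the dimension. For ellipsoids, the sample exponent falls from $n$ to $(n-1)/2$.

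We have not determined whether the factor $T$ in the sample bound is necessary, or whether polylogarithmic evaluation with memory $\mathcal O(\epsilon^{-n/2})$ is possible for every law.

## Appendix A: Proof of Lemma 1

Write $\|\cdot\|=\|\cdot\|_{\mathcal V}$. Choose a unit vector $a$ that minimizes the volume of $C=\{y\in\mathcal V:a^\top y\ge a^\top w\}$. Let $H$ be the bounding hyperplane and $S=\mathcal V\cap H$. Let $w^\star\in\mathcal V$ attain $\omega=\max_{y\in\mathcal V}a^\top y$, so that $\operatorname{width}_H(\mathcal V)=2\omega$. Minimality gives $a^\top w\ge0$.

The gradient of the cap volume on the unit sphere is $\int_S(y-w)\,dy$, so $w$ is the centroid of $S$; see also [16]. For an $(n-1)$-dimensional body with centroid $w$, the Minkowski–Radon inclusion reads $-(S-w)\subseteq(n-1)(S-w)$ [23]. Consequently,
$$\forall s\in S\ \ \exists s'\in S:\qquad w=\tfrac1ns+\big(1-\tfrac1n\big)s' . \tag{10}$$

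*Part I:* The set $E(w)$ is convex, and (10) shows that it contains $S/n$. It also contains $0$, $w$, and $\frac{1-\|w\|}2\mathcal V$. We show that its width in direction $a$ is at least $4^{-n}\cdot2\omega$.

If $a^\top w\ge\omega/2$, the points $0$ and $w$ suffice. Otherwise, $C$ contains $\frac34w^\star+\frac14\mathcal V$, so $\operatorname{vol}C\ge4^{-n}\operatorname{vol}\mathcal V$. Compare $C$ with the smaller cap through $w$ whose base is parallel to a supporting hyperplane at $w/\|w\|$, or with any cap through $w$ if $w=0$. Sections do not grow away from the origin, so that cap has volume at most $\frac{1-\|w\|}2\operatorname{vol}\mathcal V$. Minimality gives $\frac{1-\|w\|}2\ge4^{-n}$. Thus $E(w)\supseteq4^{-n}\mathcal V$, which proves the width bound.

The cones over $S/n$ with apexes at the highest and lowest points of $E(w)$ now give
$$\operatorname{vol}E(w)\ge\frac1n\cdot\frac{\operatorname{area}S}{n^{n-1}}\cdot4^{-n}\,2\omega .$$

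*Part II:* Let $y\in C$. The segment from $y$ to $-w^\star$ meets $S$ at $s=(1-\lambda)y-\lambda w^\star$, where
$$\lambda=\frac{a^\top y-a^\top w}{a^\top y+\omega}\le\frac12 .$$
By (10), $w$ is a convex combination of points of $\mathcal V$ in which $y$ has weight at least $1/(2n)$. Hence both points $w\pm(y-w)/(2n)$ belong to $\mathcal V$. It follows that $M(w)\supseteq w+(C-w)/(2n)$. ∎

## Appendix B: Proof of Lemma 2

Choose $w\in\mathcal W_j$ such that $p=z+w$ satisfies $\|p-z'\|_{\mathcal V}>1$ for all $z'\in Z$. By (4), $\mathcal V$ contains a copy of $\mathcal W$ scaled by $1/8$ in which $w$ corresponds to a point of $\mathcal D$. Every hyperplane through $w$ therefore has a product of area and width of at least $8^{-n}\sigma$ in $\mathcal V$, and caps of volume at least $8^{-n}v$. Lemma 1 gives
$$\operatorname{vol}E(w)\ge(32n)^{-n}\sigma,\qquad \operatorname{vol}\big(\tfrac12M(w)\big)\ge(32n)^{-n}v .$$

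If $y\in z+E(w)$, then $y\in z+\mathcal V$, and every $z'\in Z$ satisfies
$$\|y-z\|_{\mathcal V}+\|p-y\|_{\mathcal V}\le1<\|p-z'\|_{\mathcal V}\le\|p-y\|_{\mathcal V}+\|y-z'\|_{\mathcal V}.$$
This proves the first claim.

If $y\in z+\frac12M(w)$, then $\|y-z\|_{\mathcal V}\le\frac12$ and $\|p-y\|_{\mathcal V}\le\frac12$. Hence $\|y-z'\|_{\mathcal V}>\frac12$ for all $z'\in Z$, which proves the second claim. ∎

## Appendix C: Proof of Lemma 3

Let $m=1$. Maintain an interval containing a minimizer, and evaluate $F$ at its three quarter points $t_1<t_2<t_3$. If the observed value at $t_1$ exceeds that at $t_2$ by more than $2\zeta$, discard the left quarter. Treat $t_3$ and the right quarter in the same way.

If neither case occurs, then $F(t_1),F(t_3)\le F(t_2)+4\zeta$. Convexity gives $F\ge F(t_2)-8\zeta$ on the interval, and we return $t_2$. If this never happens, the interval has length at most $\zeta$ after $\mathcal O(\log(1/\zeta))$ steps, and we return any of its points.

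For $m>1$, the minimum over the last $m-1$ coordinates is a convex Lipschitz function of the first. By induction, it can be evaluated with error $\mathcal O(\zeta)$ using $\mathcal O(\log^{m-1}(1/\zeta))$ evaluations of $F$. Apply the one-dimensional search to it with this larger error bound. ∎
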